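# Finitely Many Prefix Codes Decide Every Finite Minimal-Size Open Game

Claude

*Autonomous unpublished manuscript*

## Abstract

We study open Gale–Stewart games over $k\ge2$ letters that are given by a finite, minimal-size set of positions. Kraizberg proposed to find the winner by checking whether each of infinitely many recodings of this set is a maximal prefix code. Those recodings have no memory, and they do not suffice. We show that, for every $k$, eighteen fixed finite-state recodings decide all such games, whatever their length. Five suffice when $k=2$, and two never suffice. For recodings that add an offset modulo $k$, with $k\ge4$ even, the optimal number lies between $\lfloor\log_2k\rfloor+2$ and $\lceil\log_2k\rceil+3$. For $k\ge21$, the original criterion becomes correct once a single recoding is added. Finally, minimal size is essential. For every finite family of recodings and every $\varepsilon>0$, some set of size at most $1+\varepsilon$ yields only maximal prefix codes, although Player 1 beats a uniformly random opponent with probability at most $\varepsilon$.

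## 1 Introduction

In a Gale–Stewart game, two players take turns writing letters from an alphabet $\mathcal A$, here of finite size $k\ge2$. The game is open if Player 1's goal is to reach one of the positions in a given set $Z$. Open games are determined [7], and one would like to read off the winner from $Z$.

Kraizberg [11] showed that Player 1 can win only if

$$\operatorname{size}(Z):=\sum_{p\in Z}k^{-\lfloor \operatorname{len}(p)/2\rfloor}\ge1,$$

and that if she wins, she also wins with a finite subset of size exactly $1$. Sets of size $1$ are called *minimal-size*. To each sequence $x$ of maps $x_t:\mathcal A\to\mathcal A$ he attached a recoding, which replaces the actions $a_t,b_t$ of round $t$ by the letter $b_t+x_t(a_t)\bmod k$. Theorems 3.4 and 3.5 of [11] state that Player 1 wins a minimal-size game exactly when all these recodings turn $Z$ into a maximal prefix code. Remark 3.6 there observes that some sequences are redundant, which leaves $k^{(k-1)n}$ of them for games of $n$ rounds.

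We ask how far the number of recodings can be reduced. The criterion first needs a correction: its "if" direction fails (Example 2.8). The other direction, on which the index criterion of [11] rests, is unaffected. We therefore allow a recoding to remember the past, and call it a *test*.

A set $Z$ that passes a test assigns actions of Player 1 to each sequence of actions of Player 2. The other tests must certify that this assignment never looks ahead. It is natural to expect that their number grows with the number of rounds, and for mixed strategies it must grow exponentially (Section 7). Our main result is that for finite minimal-size sets an absolute constant suffices, independent of both the length of the game and the alphabet. For additive tests, the form used in [11], we determine the optimal number up to an additive constant when $k$ is even. We then show that no finite family works, even approximately, once the size may be $1+\varepsilon$. We know of no earlier bound on the number of tests that is independent of the length of the game.

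Several ingredients have precedents. The sets of $n$-round positions that pass all of Kraizberg's tests are the graphs of the *process functions* of Baumeler and Wolf, by their fixed-point characterization [1]; see also [4]. Example 2.8 is a standard process whose two parties act in reverse order. Our certificate is a divisibility obstruction, in the spirit of Euler's argument about transversals of cyclic Latin squares (see [13]). It uses adding machines that act on alternate digits, as the generators of the Basilica group do [8]. The result on size $1+\varepsilon$ uses the hypergraph colouring theorem of Pippenger and Spencer [12], in the form due to Kahn [9].

Section 2 contains the definitions, the main results and a reduction to games of fixed length. Section 3 develops the divisibility criterion, and Section 4 uses it to construct the tests. Section 5 proves the lower bounds on their number. Section 6 treats sets of size $1+\varepsilon$, and Section 7 lists some consequences and open questions.

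## 2 Preliminary Results on Tests

### 2.1 Definitions and Main Results

Let $\mathcal A=\{0,\dots,k-1\}$, with addition modulo $k$. A position is a finite sequence $\langle a_1,b_1,a_2,b_2,\dots\rangle$, where $a_t$ and $b_t$ are the actions of Players 1 and 2 in *round* $t$. We also write a position of $n$ rounds as $(a,b)$, with $a,b\in\mathcal A^n$. Words are concatenated by juxtaposition, and $v_{<t}$ denotes the first $t-1$ letters of $v$.

We say that Player 1 *wins* $Z$ if she has a strategy under which every play has a prefix in $Z$. A *prefix code* is a set of words, none of which is a prefix of another. A finite prefix code $C$ is maximal under inclusion if and only if $\sum_{w\in C}k^{-\operatorname{len}(w)}=1$; see [2].

**Definition 2.1.** A *test* $c$ assigns a permutation $\sigma_h$ of $\mathcal A$ to every position $h$ of odd length. It maps a position $p$ to the word $c(p)$ of length $\lfloor\operatorname{len}(p)/2\rfloor$ given by

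$$c(p)_t=\sigma_{\langle a_1,b_1,\dots,a_t\rangle}(b_t).$$

The test is *finite-state* if $\sigma_h$ is determined by the state of a finite automaton that has read $h$. It is *additive* if $\sigma_h(b)=b+x(h)$ for some offsets $x(h)\in\mathcal A$. An additive test is *memoryless* if its offset in round $t$ has the form $x_t(a_t)$.

The memoryless tests are exactly the recodings of [11].

**Definition 2.2.** A set $Z$ *passes* $c$ if $c(Z)$ is a maximal prefix code. A family of tests is *decisive* if, for every finite minimal-size set $Z$, Player 1 wins $Z$ if and only if $Z$ passes every test in the family.

The family is chosen once, and must work for games of all lengths.

**Theorem 2.3.** *For every $k\ge2$ there is a decisive family of at most $18$ finite-state tests. For $k=2$, five suffice. Every decisive family has at least three members.*

**Theorem 2.4.** *There is a decisive family of finite-state additive tests with at most $\lceil\log_2k\rceil+3$ members if $k\ge4$, and at most $\lceil\log_2k\rceil+4$ members if $k\in\{2,3\}$. If a prime $q$ divides $k$, then every decisive family of additive tests has at least $\lfloor\log_qk\rfloor+2$ members.*

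Thus, for $k=2^r\ge4$, the optimal number of additive tests is $r+2$ or $r+3$.

**Theorem 2.5.** *For every $k\ge21$ there is a single finite-state test which, together with the memoryless tests, forms a decisive family.*

By Example 2.8, this additional test cannot be omitted. Our last result shows that Theorems 2.3 and 2.4 do not survive a small increase in size.

**Theorem 2.6.** *Let $k\ge2$, let $c^1,\dots,c^m$ be any tests, and let $\varepsilon>0$. There are $n$ and $Z\subseteq\mathcal A^{2n}$ such that:*

1. *$\operatorname{size}(Z)\le1+\varepsilon$;*
2. *$c^j(Z)=\mathcal A^n$ for every $j$, so $Z$ passes all $m$ tests;*
3. *if Player 2 plays uniformly at random, every strategy of Player 1 reaches $Z$ with probability at most $\varepsilon$.*

### 2.2 Reduction to Games of Fixed Length

A *strategy set* is the set of the $k^n$ positions of $n$ rounds that are consistent with one strategy of Player 1. Every test maps a strategy set bijectively onto $\mathcal A^n$, because Player 2's actions can be decoded one round at a time.

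**Lemma 2.7.** *A nonempty family of tests is decisive if and only if, for every $n$, every $Z\subseteq\mathcal A^{2n}$ that each test maps bijectively onto $\mathcal A^n$ is a strategy set.*

**Proof.** A set of $k^n$ positions of $n$ rounds is minimal-size, and Player 1 wins it exactly when it is a strategy set. This proves necessity.

For sufficiency, let $Z$ be finite and minimal-size, and let $2n$ bound the lengths of its elements. For every test $c$,

$$\sum_{p\in Z}k^{n-\operatorname{len}(c(p))}=k^n. \tag{1}$$

If Player 1 wins $Z$, then every element of some strategy set has a prefix in $Z$. Hence every word of $\mathcal A^n$ extends $c(p)$ for some $p\in Z$. By (1) this $p$ is unique, so $Z$ passes $c$.

Conversely, suppose that $Z$ passes every test in the family. Replace each $p\in Z$ by all its extensions to $n$ rounds in which the further actions of Player 1 are $0$, and call the result $Z'$. Each test $c$ of the family is injective on $Z$, by (1) and the maximality of $c(Z)$. It therefore maps $Z'$ bijectively onto $\mathcal A^n$. So $Z'$ is a strategy set, and its strategy wins $Z$. ∎

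**Example 2.8.** Let $Z=\{\langle y,b,0,y\rangle:b,y\in\mathcal A\}$. A memoryless test maps $\langle y,b,0,y\rangle$ to $\langle b+x_1(y),\,y+x_2(0)\rangle$, which is a bijection onto $\mathcal A^2$. Nevertheless, Player 2 wins by choosing $b_2\ne a_1$. The memoryless tests are therefore not decisive for any $k\ge2$.

## 3 A Divisibility Criterion

Let $c^0$ be the test $c^0(a,b)=b$. A set that $c^0$ maps bijectively onto $\mathcal A^n$ has the form

$$Z=\{(a(b),b):b\in\mathcal A^n\}. \tag{2}$$

It is a strategy set exactly when each $a_i(b)$ depends only on $b_{<i}$.

Fix functions $\beta_1,\dots,\beta_r:\mathcal A\to\{0,1\}$. We call $\beta_\rho(a_i)$ the *bit* $(i,\rho)$. It is *causal* on $Z$ if $\beta_\rho(a_i(b))$ depends only on $b_{<i}$. In this section we consider tests whose permutation in round $t$ is given as a function of $b_{<t}$ and the bits of rounds $1,\dots,t$.

We will prove causality by induction on the round. Assume that all bits of rounds before $i$ are causal, and fix $\rho$ and $u\in\mathcal A^{i-1}$. Those earlier bits are constant over all $b$ that begin with $u$; we call these constants their *frozen values*. For a word $v$ of length at most $n$ that begins with $u$, put

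$$e(v)=\#\{b\in\mathcal A^n:\ b\text{ begins with }v,\ \beta_\rho(a_i(b))=1\}.$$

Call $v$ *clean* for a test $c$ if, when Player 2 plays $v$, the permutations of rounds $1,\dots,\operatorname{len}(v)$ involve only the bit $(i,\rho)$ and bits of rounds before $i$. For a clean word $v$ and $\theta\in\{0,1\}$, let $g_\theta(v)$ be the output of $c$ when Player 2 plays $v$, the earlier bits have their frozen values, and the bit $(i,\rho)$ equals $\theta$.

**Lemma 3.1.** *Suppose that $c$ maps $Z$ bijectively onto $\mathcal A^n$. If $v^0,v^1$ are clean for $c$ and $g_0(v^0)=g_1(v^1)$, then $e(v^0)=e(v^1)$.*

**Proof.** Let $w=g_0(v^0)$. Take $z=(a(b),b)\in Z$ and put $\theta=\beta_\rho(a_i(b))$. We claim that $c(z)$ begins with $w$ if and only if $b$ begins with $v^\theta$.

Suppose that $b_{<t}=v^\theta_{<t}$, where $t\le\operatorname{len}(w)$. By causality, the bits of $z$ in rounds up to $\min(t,i-1)$ have their frozen values. By cleanness, the permutation applied to $b_t$ is then the one used in computing $g_\theta(v^\theta)$. Thus $c(z)_t=w_t$ if and only if $b_t=v^\theta_t$. The claim follows by induction on $t$.

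Exactly $M=k^{n-\operatorname{len}(w)}$ elements of $Z$ have a codeword beginning with $w$. Splitting them according to $\theta$ gives $M=(M-e(v^0))+e(v^1)$. ∎

It is enough to obtain such equalities along a single branch of the tree.

**Lemma 3.2.** *Let $\xi\in\mathcal A^n$ begin with $u$. Suppose that for each $t=i,\dots,n$, the number $e(\xi_{<t}\,y)$ does not depend on $y\in\mathcal A$. Then $\beta_\rho(a_i(b))$ is constant over all $b$ that begin with $u$.*

**Proof.** Summing over $y$ gives $e(\xi_{<t})=k\,e(\xi_{<t+1})$. Hence $e(u)=k^{n-i+1}e(\xi)$. Now $e(\xi)\in\{0,1\}$, and exactly $k^{n-i+1}$ words begin with $u$. ∎

## 4 Decisive Families via Adding Machines

### 4.1 Additive Tests

Suppose that a test reads Player 2's later actions as a number in base $k$ and adds the bit $(i,\rho)$ to it. Lemma 3.1 then gives many equalities, but the test cannot be used for any later bit. We let the addition act on every second digit, and only while the digits in between are zero. A nonzero digit frees the test for another bit, which is named by a short marker word. Two such tests, one for each parity, cover all but the first levels of the branch needed in Lemma 3.2.

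**Definition 4.1.** A *marker system* consists of words $\mu_1,\dots,\mu_r$ and a letter $*$ such that:

1. each $\mu_\rho$ has length one, or has length two and begins with $0$;
2. the $2r$ *markers* $\mu_\rho$ and $\mu_\rho*$ are distinct and end in nonzero letters;
3. no marker is a suffix of another.

**Proposition 4.2.** *Given $\beta_1,\dots,\beta_r$ and a marker system, there are $3+\sum_\rho\operatorname{len}(\mu_\rho)$ finite-state additive tests, including $c^0$, with the following property. If each of them maps $Z\subseteq\mathcal A^{2n}$ bijectively onto $\mathcal A^n$, then every bit is causal on $Z$.*

**Proof.** Besides $c^0$, take for each $\rho$ and each $0\le d<\operatorname{len}(\mu_\rho)$ the *delay test* whose $t$-th output is

$$b_t+\beta_\rho(a_{t-d}),$$

with offset $0$ if $t\le d$.

Take also two *adding tests*. The *active* rounds are the even rounds for one of them, and the odd rounds for the other. In an inactive round the offset is $0$. In an active round $t$, let $\ell$ be the last inactive round before $t$ with $b_\ell\ne0$. The offset is $\beta_{\rho'}(a_j)$ if

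- $\ell$ exists and $b_j\cdots b_\ell$ is one of the markers $\mu_{\rho'},\ \mu_{\rho'}*$, and
- $b_s=k-1$ for every active round $s$ with $\ell<s<t$.

Otherwise the offset is $0$. Since no marker is a suffix of another, at most one pair $(j,\rho')$ qualifies. An automaton for this test stores only the parity of the round, the last three rounds, and a carry bit.

Let $Z$ be as in the statement, and assume that the bits of rounds before $i$ are causal. Fix $\rho$ and $u\in\mathcal A^{i-1}$, and put $\lambda=\operatorname{len}(\mu_\rho)$. Let $\xi$ consist of the first $n$ letters of

$$u\ \mu_\rho\ *\ 0\ 0\ 0\cdots.$$

We verify the hypothesis of Lemma 3.2.

**Case 1: $i\le t<i+\lambda$.** Use the delay test for $\rho$ with $d=t-i$. Before round $t$ it uses only bits of rounds before $i$, and in round $t$ it uses the bit $(i,\rho)$. So the words $\xi_{<t}\,y$ are clean, and

$$g_1(\xi_{<t}\,y)=g_0(\xi_{<t}\,(y+1)).$$

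By Lemma 3.1, $e(\xi_{<t}\,y)$ does not depend on $y$.

**Case 2: $i+\lambda\le t\le n$.** Use the adding test for which $t$ is active. Let $\ell$ be the inactive round among $i+\lambda-1$ and $i+\lambda$. Then $\ell<t$, and $\xi_i\cdots\xi_\ell$ is $\mu_\rho$ or $\mu_\rho*$. Let $K$ be the set of words of length $t$ of the form

$$v=\xi_1\cdots\xi_\ell\ \,y_0\ 0\ y_1\ 0\cdots0\ y_f,\qquad y_0,\dots,y_f\in\mathcal A,$$

where $f=(t-\ell-1)/2$. The letters of $\xi$ from round $\ell+2$ onwards are zero, so $K$ contains every word $\xi_{<t}\,y$.

We check that each $v\in K$ is clean. An active round before $\ell$ can use only a bit named by a marker that ends at some round $\ell'\le\ell-2\le i$ with $\xi_{\ell'}\ne0$. If $\ell-2=i$, then $\lambda=2$ and $\xi_i=0$. Hence $\ell'<i$ in all cases, and the bit belongs to a round before $i$. For an active round after $\ell$, the last nonzero inactive round is $\ell$, so only the bit $(i,\rho)$ can be used.

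It follows also that the first $\ell$ letters of $g_\theta(v)$ depend on neither $\theta$ nor $v\in K$. On the remaining letters $g_0$ is the identity, while $g_1$ adds $1$ to

$$y_0+y_1k+\dots+y_fk^f\pmod{k^{f+1}}.$$

Thus $g_1(v)=g_0(\tau v)$ for a permutation $\tau$ of $K$ that consists of a single cycle. By Lemma 3.1, $e$ is constant on $K$.

Lemma 3.2 now applies. Since $u$ and $\rho$ were arbitrary, the bits of round $i$ are causal. ∎

**Proof of the upper bounds in Theorem 2.4.** Let $r=\lceil\log_2k\rceil$, and let $\beta_1,\dots,\beta_r$ be the binary digits of a letter. If all bits are causal, then (2) is a strategy set. By Lemma 2.7, it remains to exhibit marker systems.

| $k$ | words $\mu_\rho$ | letter $*$ | number of tests |
|---|---|---|---|
| $2$ | $\mu_1=\langle0,1\rangle$ | $1$ | $5$ |
| $3$ | $\mu_1=\langle2\rangle,\ \mu_2=\langle0,1\rangle$ | $1$ | $6$ |
| $\ge4$ | $\mu_\rho=\langle\rho\rangle$ | $r+1$ | $r+3$ |

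In the last row, $r+1\le k-1$ because $k\ge4$. ∎

### 4.2 A Bound Independent of the Alphabet

**Proof of the upper bounds in Theorem 2.3.** The case $k=2$ was just proved, so let $k\ge3$ and $s=\lfloor\log_2k\rfloor$. Since $k<2^{s+1}$, we can choose an injection

$$a\mapsto(\gamma(a),\beta(a))\in\{0,1\}^s\times\{0,1\}.$$

We can also choose sets $B_1,B_2$ of size $2^s$ with $B_1\cup B_2=\mathcal A$ and $0\in B_1\cap B_2$. Identify each of them with $\{0,1\}^s$.

Apply Proposition 4.2 to the single function $\beta$, with $\mu_1=\langle1\rangle$ and $*=2$. This gives four tests, including $c^0$, which force $\beta(a_t(b))$ to depend only on $b_{<t}$.

To handle $\gamma$ we lift the five binary tests. Fix $B\in\{B_1,B_2\}$, a binary test $c$, and either the increasing or the decreasing order on $\{1,\dots,s\}$. The lifted test maintains an auxiliary binary play and acts as follows.

- If $b_t\notin B$, it outputs $b_t$ and leaves the auxiliary play unchanged.
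- If $b_t\in B$, it appends the $s$ binary rounds $\langle\gamma(a_t)_j,(b_t)_j\rangle$ in the chosen order. It outputs the element of $B$ whose $j$-th coordinate is the output of $c$ in the round indexed by $j$.

In each round this permutes $B$ and fixes the other letters, so it is a test, and it is finite-state. The binary test $c^0$ lifts to $c^0$. The lift of the binary test $b_t+a_t$ does not depend on the order. Each of the other three binary tests has two lifts. Each $B$ thus contributes at most $7$ new tests, for a total of at most $4+14=18$.

Suppose that all these tests map the set (2) bijectively onto $\mathcal A^n$. Fix $B$, an order, a set $I$ of rounds, and letters $b_t\notin B$ for $t\notin I$. Let $b_t$ range over $B$ for $t\in I$. We obtain $2^{s|I|}$ auxiliary positions of $s|I|$ rounds. The five binary tests are injective on them, because their lifts are injective on $Z$. By Proposition 4.2, each auxiliary action of Player 1 depends only on the earlier auxiliary actions of Player 2. This implies:

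> If $t'\ge t$ and $b_t,b_{t'}\in B$, then replacing $b_{t'}$ by another letter of $B$ does not change $\gamma(a_t(b))$.

For $t'>t$ this is immediate. For $t'=t$, change one coordinate $j'$ of $b_t$ at a time. The increasing order shows that $\gamma(a_t)_j$ is unchanged for $j\le j'$, and the decreasing order shows it for $j\ge j'$.

Now take any $b$ and $t$. We may replace $b_t$ by $0$ without changing $\gamma(a_t(b))$. Since $0$ lies in both $B_1$ and $B_2$, we may then replace every later letter by $0$ as well. So $\gamma(a_t(b))$, and hence $a_t(b)$, depends only on $b_{<t}$. Lemma 2.7 completes the proof. ∎

### 4.3 A Single Additional Test

**Proof of Theorem 2.5.** Let $\beta_1,\dots,\beta_r$ be the binary digits of a letter, where $r=\lceil\log_2k\rceil$. For $k\ge21$ we have $k\ge4r+1$. So there are sets $C_1,C_2$ with union $\mathcal A$ and intersection $\{0\}$, each of which omits at least $2r$ letters. For $j=1,2$, choose a permutation $\tau_j$ of $C_j$ consisting of a single cycle. Choose also $2r$ distinct letters $y_j(\rho,j')\notin C_j$, indexed by $1\le\rho\le r$ and $j'\in\{1,2\}$.

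The new test has a state $(j,\kappa)\in\{1,2\}\times\{0,1\}$, initially $(1,0)$. In round $t$ it acts as follows.

- If $b_t\in C_j$, it outputs $\tau_j^{\kappa}(b_t)$. It keeps its state if $b_t=0$, and moves to $(j,0)$ otherwise.
- If $b_t\notin C_j$, it outputs $b_t$. It moves to $(j',\beta_\rho(a_t))$ if $b_t=y_j(\rho,j')$ for some $\rho,j'$, and to $(j,0)$ otherwise.

The first coordinate of the state depends only on Player 2's actions.

Suppose that this test and all memoryless tests map the set (2) bijectively onto $\mathcal A^n$. Fix $i,\rho,u$ as in Section 3. Lemma 3.1, applied to the memoryless test with $x_i=\beta_\rho$ and $x_t=0$ for $t\ne i$, shows that

$$e(u\,y\,v)\text{ does not depend on the letter }y \tag{3}$$

for every word $v$ of length at most $n-i$.

Let $j$ be the first coordinate of the state after $u$, and let $y=y_j(\rho,j')$. For $1\le d\le n-i$, the words $u\,y\,v$ with $v\in C_{j'}^{\,d}$ are clean for the new test. The first $i$ outputs do not depend on the bit $(i,\rho)$, and $g_0$ copies $v$. The map $g_1$ applies $\tau_{j'}$ to the first letter of $v$, and continues in the same way on the rest if that letter was $0$. This is an adding machine in base $|C_{j'}|$, so it permutes $C_{j'}^{\,d}$ in a single cycle.

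By Lemma 3.1 and (3), $e(u\,0\,v)$ is constant on each of $C_1^d$ and $C_2^d$. Both sets contain $0^d$, and their union contains $0^{d-1}y'$ for every letter $y'$. Together with (3) for the empty word, this verifies the hypothesis of Lemma 3.2 for $\xi=u\,0\cdots0$. By induction all bits are causal, and Lemma 2.7 applies. ∎

## 5 Lower Bounds on the Number of Tests

We use the theorem of Egorychev [5] and Falikman [6]: the permanent of an $N\times N$ doubly stochastic matrix is at least $N!/N^N$. In particular, an $N$-regular bipartite multigraph with $N$ vertices on each side has at least $N!$ perfect matchings.

**Proof of the lower bound in Theorem 2.3.** Let $c,c'$ be two tests, possibly equal. Form a bipartite multigraph on two copies of $\mathcal A^2$, with an edge from $c(p)$ to $c'(p)$ for each position $p$ of two rounds. It is $k^2$-regular, so the number of its perfect matchings is at least

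$$(k^2)!\ge k(k+1)\cdots k^2>k^{k+1}.$$

Each perfect matching is a set that both tests map bijectively onto $\mathcal A^2$. There are only $k^{k+1}$ strategy sets of two rounds. By Lemma 2.7, the pair is not decisive. ∎

**Proof of the lower bound in Theorem 2.4.** Let $x^1,\dots,x^m$ be the offsets of a decisive family of additive tests. All congruences below are modulo $q$. For a position $p$ of even length, define $\Phi_p:\mathcal A\to(\mathbb Z/q)^{m-1}$ by

$$\Phi_p(a)=\bigl(x^j(pa)-x^1(pa)\bigr)_{j=2}^m.$$

We first show that $\Phi_p$ is injective. Otherwise there are $a\ne a'$ and $\delta$ with $x^j(pa')\equiv x^j(pa)+\delta$ for all $j$. Take a strategy consistent with $p$, and its strategy set one round beyond $p$. Replace the $k$ extensions of $p$ in this set by

$$\{pab:b\equiv0\}\ \cup\ \{pa'b:b+\delta\not\equiv0\}.$$

Under test $j$, the last letters of the codewords of the first part run once through the residue class of $x^j(pa)$. Those of the second part run once through its complement. So every test is still bijective. The new set uses two actions at $p$, which contradicts Lemma 2.7.

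Suppose now that $q^{m-1}\le k$. Then every $\Phi_p$ is onto. Hence for every $p$ there are an action $a_p$ and a residue $\delta_p$ with $x^j(pa_p)\equiv\delta_p$ for all $j$. Let $Z$ consist of the positions $p\,a_p\,b'$ such that either

$$p=\langle0,b\rangle\ \text{ and }\ b'+\delta_p\equiv0,\qquad\text{or}\qquad p=\langle1,b\rangle\ \text{ and }\ b'+\delta_p\not\equiv0,$$

where $b$ ranges over $\mathcal A$. Each test maps the positions of the first kind bijectively onto the words of $\mathcal A^2$ whose second letter is divisible by $q$. It maps those of the second kind bijectively onto the remaining words. Since $Z$ uses two first actions, this again contradicts Lemma 2.7.

Therefore $q^{m-1}>k$, that is, $m\ge\lfloor\log_qk\rfloor+2$. ∎

## 6 Beyond Minimal Size

In a hypergraph, the *codegree* of two vertices is the number of edges that contain both. A *matching* is a set of pairwise disjoint edges. We need the following theorem [9, 12]; see also [10, Theorem 2.4].

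**Theorem 6.1.** *For every $R$ and $\eta>0$ there is $\delta>0$ with the following property. If a hypergraph has edges of size at most $R$, degrees at most $D$ and codegrees at most $\delta D$, then its edges can be partitioned into at most $(1+\eta)D$ matchings.*

Fix tests $c^1,\dots,c^m$. For $t<n$, define a hypergraph $H_{t,n}$, in which repeated edges are allowed. Its vertices are the triples $(p,j,w)$, where $p$ is a position of $t$ rounds and $w\in\mathcal A^n$ begins with $c^j(p)$. We call $j$ the *type* of the vertex. Each position $z$ of $n$ rounds gives the edge

$$\{(p,j,c^j(z)):1\le j\le m\},$$

where $p$ consists of the first $t$ rounds of $z$. Player 1's actions and one codeword together determine $z$. Hence every vertex has degree $D=k^{n-t}$.

The tests may be strongly correlated, so the codegrees need not be small. However, deep in the tree most of them are either very small or nearly maximal.

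**Lemma 6.2.** *Let $0<\delta,\eta<1/2$. There is $t$ such that, for all large $n$, at most an $\eta$ fraction of the edges of $H_{t,n}$ contain two vertices whose codegree lies strictly between $\delta D$ and $(1-\eta)D$.*

**Proof.** Take a uniformly random infinite play, and fix $j\ne l$. Consider the edge given by its first $n$ rounds. Let $\alpha_{t,n}$ be the codegree of the vertices of types $j$ and $l$ in this edge, divided by $D$.

Let $a$ be the sequence of Player 1's actions, and let $y$ be the infinite output of $c^j$. These are independent, each with the uniform law $\nu$ on $\mathcal A^{\mathbb N}$, and they determine the play. Write $F_y(a)$ for the output of $c^l$. Then $\alpha_{t,n}$ is the probability that the first $n$ letters of $F_y(a)$ are unchanged when $a_{t+1},a_{t+2},\dots$ are drawn afresh. As $n\to\infty$, it decreases to

$$\alpha_t=\nu\bigl(\{a':F_y(a')=F_y(a)\}\ \big|\ a'_1=a_1,\dots,a'_t=a_t\bigr).$$

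Fix $y$. On a fibre of $F_y$ of measure zero, $\alpha_t=0$ for all $t$. There are only countably many fibres of positive measure, and on each of them $\alpha_t\to1$ almost everywhere, by Lévy's zero–one law.

We can therefore choose $t$ so that, with probability at least $1-\eta/2$, every pair $j\ne l$ satisfies $\alpha_t=0$ or $\alpha_t\ge1-\eta$. On this event, every pair has $\alpha_{t,n}\notin(\delta,1-\eta)$ for all large $n$. Hence, for each sufficiently large $n$, this holds with probability at least $1-\eta$. ∎

**Proof of Theorem 2.6.** Choose $L\ge1$ and $0<\eta<1/2$ with

$$k^{-L}\le\varepsilon/2,\qquad m(m^2+2)\eta\le\varepsilon/2.$$

Take $\delta<1/2$ from Theorem 6.1 with $R=m+2$. Take $t$ and $n$ from Lemma 6.2, with $n$ so large that $n\ge t+2L$ and $k^L\le\delta D$.

*Step 1: discarding exceptional edges.* Call two vertices of $H_{t,n}$ *partners* if their codegree is at least $(1-\eta)D$. Since $\eta<1/2$, a vertex has at most one partner of each type. Call an edge *good* if

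- it contains every partner of each of its vertices, and
- any two of its vertices are partners or have codegree at most $\delta D$.

There are $mk^{2n}/D$ vertices. For a given vertex and partner, at most $\eta D$ edges contain the former but not the latter. So at most $m^2\eta k^{2n}$ of the $k^{2n}$ edges fail the first condition. By Lemma 6.2, at most $\eta k^{2n}$ fail the second.

By averaging, we can fix $a_1,\dots,a_t$ so that the set $G$ of good edges with these first actions satisfies

$$|G|\ge\bigl(1-(m^2+1)\eta\bigr)k^nD.$$

*Step 2: removing large codegrees.* Every good edge is a union of connected components of the graph of partners. Keep one representative of each component and delete the other vertices. This does not change which pairs of edges of $G$ are disjoint. Distinct representatives are not partners, so all codegrees in $G$ are now at most $\delta D$.

*Step 3: spreading the matching.* Add to each edge $z=(a,b)$ of $G$ a new vertex, its *label*

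$$(b_1,\dots,b_{t+L};\ a_{t+1},\dots,a_{n-L}).$$

A label has degree at most $k^{n-t-L}k^L=D$. A label and one codeword determine $z$ up to the last $L$ actions of Player 1, so the new codegrees are at most $k^L\le\delta D$. Give each edge a private vertex as well, so that the edges are distinct.

By Theorem 6.1, there is a matching $Z_0\subseteq G$ with

$$|Z_0|\ge\frac{|G|}{(1+\eta)D}\ge\bigl(1-(m^2+2)\eta\bigr)k^n.$$

Since $a_1,\dots,a_t$ are fixed, the word $c^j(z)$ determines the first $t$ rounds of $z$. Two elements of $Z_0$ with the same codeword would thus share a vertex of $H_{t,n}$. Hence each test is injective on $Z_0$.

A strategy of Player 1 is consistent with $k^{t+L}$ positions of $t+L$ rounds. Each of these determines all but $n-t-2L$ letters of a label. The labels in $Z_0$ are distinct, so the strategy is consistent with at most

$$k^{t+L}k^{n-t-2L}=k^{n-L}\le\varepsilon k^n/2$$

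elements of $Z_0$.

*Step 4: completing the codes.* For each $j$ and each word of $\mathcal A^n\setminus c^j(Z_0)$, add one position of $n$ rounds that $c^j$ maps to that word. This adds at most $m(m^2+2)\eta k^n\le\varepsilon k^n/2$ positions. The resulting set $Z$ has $c^j(Z)=\mathcal A^n$ for all $j$. Since $|Z_0|\le k^n$, it has size at most $1+\varepsilon$. Finally, it contains at most $\varepsilon k^n$ of the $k^n$ equally likely positions in any strategy set. ∎

## 7 Further Discussion

**Infinite families.** Theorem 2.6 needs the family to be finite. If Player 2 has a winning strategy $s_2$ against $Z\subseteq\mathcal A^{2n}$, consider the additive test with offset $x(h)=-s_2(h)$. It outputs $0^n$ only on positions consistent with $s_2$, so $0^n\notin c(Z)$. The family of all additive tests thus detects the loss of Player 1, whatever the size of $Z$.

**Mixed strategies.** Lemma 3.2 uses the fact that $e(\xi)$ is an integer, and Theorem 2.3 has no fractional version. Say that a nonnegative weight on $\mathcal A^{2n}$ passes $c$ if every fibre of $c$ has weight $1$. The constant weight $k^{-n}$ is positive and passes every test. So the weights that pass $m$ given tests form a polytope of dimension at least $k^{2n}-mk^n$. Averages of indicators of strategy sets do not depend on $b_n$, and hence lie in a space of dimension $k^{2n-1}$. Characterizing them therefore requires $m\ge k^n-k^{n-1}$.

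**Perfect matchings.** Apply Theorem 2.3 to games of one round, with one vertex class for each test and one edge for each position. For every $k\ge2$ we obtain a $k$-regular, $18$-partite, $18$-uniform hypergraph with $k$ vertices in each class and exactly $k$ perfect matchings, which partition its edges. With two classes there would be at least $k!$ perfect matchings. For other failures of van der Waerden's bound in higher dimensions, see [3].

**Open questions.** We have not determined the optimal numbers exactly. For the binary alphabet the least number of tests is three, four or five. Do three tests suffice for some alphabet? For prime $k$, our lower bound for additive tests is only $3$. Does the optimal number of additive tests tend to infinity along the primes?
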